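# The Price of Global Convergence: A Trichotomy for the Number of Stable Outcomes in co-MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

A cooperative multi-agent learning algorithm should coordinate its agents, and one would like it to reach the same limit from every initialization. We measure the conflict between these goals by the number of stable outcomes an algorithm needs for one of them to be near-optimal. We assume only that outcomes persist under small changes of the game, as fixed points of continuously parameterized contractions do. Our main result is a trichotomy for single-state games formed as convex combinations of a fixed finite set of rational reward templates, after redundant actions are removed. If the templates are additive, one outcome suffices. If they are not additive but the basic linear programming relaxation is tight, one outcome does not suffice at small error, but a number independent of the team size $N$ does. In every other case, $\Omega(N)$ outcomes are needed at a fixed error. This last case is known to be NP-hard, yet our bound uses no complexity assumption. For arbitrary rewards and $m$ actions per agent, the best fraction of the optimum that one outcome can guarantee in single-state games is $m^{1-N}$. Discounted Markov games with $S$ nonterminal states need exactly $S(m^{N-1}-1)+1$ outcomes at small error.

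## 1 Introduction

In cooperative multi-agent reinforcement learning (co-MARL), agents share a reward but choose their actions separately. Even with centralized training, an algorithm must turn a function of joint actions into one policy per agent. Two familiar failures of this step are miscoordination and relative overgeneralization (Wei & Luke (2016)).

Multi-agent optimistic soft Q-learning (MAOSQL; Anonymous (n.d.)) treats this step as a projection from the joint action space to the local ones. It seeks a projection that avoids both failures and also converges globally. Its convergence theorem is a contraction argument, while its bound on the return of the learned policy needs conditions on the action gaps of the game. This leaves a basic question open. Can any globally convergent algorithm be near-optimal on a whole class of games? If not, how many different limits must it have?

We answer this question for algorithms whose outcomes persist under small perturbations of the game. These include contractions, smooth iterations with linearly stable fixed points, and finitely many steps of any continuous update. We place no limit on computation, memory or parameterization.

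Our main theorem concerns single-state games on coordination graphs, built from a finite set of rational reward templates. It places every such set in one of three classes. One outcome suffices at every accuracy exactly when the rewards, on the actions that matter, are additive across agents. A number of outcomes independent of the team size suffices exactly when the basic linear programming (LP) relaxation is tight. Otherwise the number grows at least linearly with the team size. By a theorem of Thapper & Živný (2016), the second boundary is also the boundary between polynomial time and NP-hardness.

We also treat unrestricted rewards. In the worst single-state game, one persistent outcome does no better than a team in which one agent optimizes and all others act uniformly at random. This applies to MAOSQL throughout its contractive regime. For discounted Markov games, we determine exactly how many outcomes are needed at small error.

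## 2 Preliminaries

### 2.1 Cooperative Multi-agent Reinforcement Learning Problem

There are $N$ agents, each with an action set $D$ of size $m$. A joint action is $a=(a^1,\dots,a^N)$. A Markov game has $S$ states, a reward $r(s,a)\in[0,1]$, transition probabilities $P(s'|s,a)$, an initial distribution $\rho$, and a fixed discount factor $\gamma\in(0,1)$. Transition probabilities may sum to less than one, in which case the remaining probability ends the episode. We use the usual value functions $V^\pi,V^*,Q^*$. The *loss* of $\pi$ is $V^*(\rho)-V^\pi(\rho)$.

A *single-state game* is a table $Q:D^N\to[0,1]$, played once. Write $\operatorname{gap}(a)=\max Q-Q(a)$, so that the loss is the expected gap. Repeating the game forever only multiplies values by $1/(1-\gamma)$.

### 2.2 Distributed Policies and Stable Outcomes

A policy is *distributed* if $\pi(a|s)=\prod_n\pi^n(a^n|s)$. Let $\Pi$ be the compact space of these policies. Games and policies carry their Euclidean topologies.

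**Definition 1.** A *persistent rule* assigns to each game $G$ in a class a set $\Phi(G)\subseteq\Pi$ of *outcomes*, such that

$$\{G:\Phi(G)\cap U\ne\emptyset\}\quad\text{is open for every open }U\subseteq\Pi.$$

Its *size* is $\sup_G|\Phi(G)|$. It is *$\epsilon$-optimal* if every $\Phi(G)$ contains a policy with loss less than $\epsilon$.

In other words, $\Phi$ is lower hemicontinuous: nearby games have an outcome near each outcome of $G$. Only one outcome has to be good, so our lower bounds hold even when the best one is selected afterwards.

**Lemma 1.** *Suppose the policy is a continuous function of the game and of an internal parameter $\theta$. Suppose also that all updates and objectives below are jointly continuous in the game and $\theta$. Each of the following defines a persistent rule.*

1. *The fixed point of a contraction on a complete metric space, with a modulus independent of the game.*
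2. *The limit of a time-invariant iteration on a compact metric space, if in each game all initializations have the same limit.*
3. *The fixed points of an iteration on $\mathbb R^d$ at which its Jacobian has spectral radius below one, if the Jacobian is jointly continuous.*
4. *The local maximizers of an objective on $\mathbb R^d$, if each game has finitely many.*
5. *The $T$-th iterates of a possibly time-varying update, from $k$ fixed initializations.*

The proof is in Appendix B. The first two rules have size one, and this is what we mean by global convergence. The MAOSQL operator is a contraction when $\beta>2(N-1)\alpha/(1-\gamma)$, where $\alpha$ is its inverse temperature and $\beta$ its optimism level. Its fixed-reference version, MAOSVI, is always a contraction.

An exact argmax with fixed tie-breaking, applied to an exactly known game, is not persistent. The limit of an infinite annealing schedule need not be persistent either, although item 5 covers each of its finite stages.

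### 2.3 Coordination Graphs

Let $\Gamma$ be a finite set of *templates* $f:D^q\to[0,1]\cap\mathbb Q$. A template may ignore some of its arguments. An $N$-agent *$\Gamma$-game* is specified by a probability vector $w$ and has rewards

$$Q_w(a)=\sum_{f\in\Gamma}\ \sum_{e\in[N]^q}w_{f,e}\,f(a^{e_1},\dots,a^{e_q}).$$

As is standard in constraint optimization, an agent may occur more than once in $e$. Let $\kappa_\Gamma(N,\epsilon)$ be the least size of an $\epsilon$-optimal persistent rule on these games.

#### 2.3.1 Redundant Actions

A set $\mathcal C\subseteq D$ is *sufficient* if every $\Gamma$-game, with any number $N$ of agents, has an optimal joint action in $\mathcal C^N$. Fix a sufficient set of minimum size and call it the *core*. We call $\Gamma$ *additive* if every template, restricted to $\mathcal C^q$, is a sum of functions of one argument. This is the structure assumed by VDN (Sunehag et al. (2017)).

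#### 2.3.2 The Linear Programming Relaxation

For $\nu_1,\dots,\nu_q\in\Delta(\mathcal C)$, let $\hat f(\nu_1,\dots,\nu_q)$ be the largest expectation of $f$ under a distribution on $\mathcal C^q$ with these marginals. The basic LP relaxation is

$$\operatorname{LP}(w)=\max_{\nu\in\Delta(\mathcal C)^N}\hat Q_w(\nu),\qquad \hat Q_w(\nu)=\sum_{f,e}w_{f,e}\,\hat f(\nu_{e_1},\dots,\nu_{e_q}).$$

We call $\Gamma$ *LP-tight* if $\operatorname{LP}(w)=\max Q_w$ for every $\Gamma$-game. Additive sets of templates are LP-tight.

## 3 The Number of Stable Outcomes

### 3.1 A Trichotomy for Coordination Graphs

**Theorem 1.** *(Trichotomy) For every finite set $\Gamma$ of rational templates there are constants $c_1,c_2,\epsilon_0>0$ such that the following holds for all $N\ge1$ and $0<\epsilon\le1/2$.*

1. *If $\Gamma$ is additive, then $\kappa_\Gamma(N,\epsilon)=1$.*
2. *If $\Gamma$ is LP-tight but not additive, then*
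$$1+\big\lfloor c_1\min\{N,1/\epsilon\}\big\rfloor\le\kappa_\Gamma(N,\epsilon)\le c_2\,\epsilon^{-2}\log(1/\epsilon).$$
3. *If $\Gamma$ is not LP-tight and $\epsilon\le\epsilon_0$, then*
$$c_1N\le\kappa_\Gamma(N,\epsilon)\le|\Gamma|N^q.$$

All proofs for this section are in Appendix B. Each upper bound is attained by a list of continuous maps from games to policies.

Thapper & Živný (2016) proved that optimizing $\Gamma$-games takes polynomial time in the first two cases and is NP-hard in the third. Hence, if $\mathrm P\ne\mathrm{NP}$, then $\kappa_\Gamma(N,\epsilon)$ is bounded in $N$ for every $\epsilon$ exactly when $\Gamma$-games can be optimized in polynomial time.

The third case needs more than a symmetry between two conventions, since a rule could keep both. We instead construct games with a hidden rotational symmetry, in which every good policy determines an angle. A Borsuk–Ulam argument forces the first $k$ Fourier coefficients of a distribution on these angles to vanish. Such a distribution needs more than $k$ atoms. In its simplest instance, the argument shows that no outcome improves on random play.

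**Proposition 1.** *Let $D=\{-1,1\}$ and $\Gamma=\{\mathbf 1[x=x'],\mathbf 1[x\ne x']\}$, and let $N\ge5$. For every persistent rule of size at most $N/5$, there is a $\Gamma$-game with optimum at least $\frac58-\frac{3}{8(N-1)}$ in which every outcome earns at most $\frac12$, the return of the uniform policy.*

### 3.2 Boundedly Many Outcomes for LP-tight Rewards

Algorithm 1 attains the upper bound in the second case. It uses a finite $\eta$-net $\mathcal B$ of $\Delta(\mathcal C)$ in total variation (TV) and rounding maps $\phi_1,\dots,\phi_k:\mathcal B\to\mathcal C$. These depend only on $\Gamma$ and $\epsilon$, and are constructed in the proof.

---

**Algorithm 1** Relax and Round

---

Input: weights $w$, an index $j\in[k]$
$\nu\leftarrow\arg\max_\nu\ \hat Q_w(\nu)-\frac{\eta}{N}\sum_n\|\nu_n\|_2^2$
**for** each agent $n$, independently, **do**
$\quad$ Draw $b_n\in\mathcal B$ with probability proportional to $(2\eta-\operatorname{TV}(\nu_n,b_n))_+$
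$\quad$ Play $\phi_j(b_n)$
**end for**

---

The first step is strictly concave and has a unique solution. The only remaining common choice is the index $j$, whose range does not grow with the team.

### 3.3 Arbitrary Rewards and Markov Games

Consider all single-state games with $\max Q=1$. Let $v(k)$ be the supremum, over persistent rules of size at most $k$, of the worst-case return of the best outcome.

**Theorem 2.** *(Price of Global Convergence) Let $N,m\ge2$ and $L=Nm\ln(m^N+1)+1$. Then $v(1)=m^{1-N}$, and for every $k\ge1$,*

$$\min\{1,km^{-N}\}\le v(k)\le12Lkm^{-N}.$$

In particular, for each choice of hyper-parameters in its contractive regime, MAOSQL earns at most an $m^{1-N}$ fraction of the optimum in some single-state game. The same holds for MAOSVI with any fixed reference policy. Their near-optimality therefore cannot be made uniform over games.

**Theorem 3.** *(Exact Threshold for Markov Games) Consider all Markov games with given $N,m,S,\gamma$, and let $k^*=S(m^{N-1}-1)+1$.*

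1. *For every $\epsilon>0$ there is an $\epsilon$-optimal persistent rule of size at most $k^*$.*
2. *For every persistent rule of size less than $k^*$, there is a game with $V^*(\rho)=\frac1{1-\gamma}$ in which every outcome satisfies*
$$V^\pi(\rho)\le\min\Big\{2S,\ \Big(1-\frac1{2S}\Big)V^*(\rho)\Big\}.$$

Thus the least size is exactly $k^*$ whenever $\epsilon\le\frac1{2S(1-\gamma)}$. With one outcome fewer, the guaranteed fraction of the optimum tends to zero as $\gamma\to1$. For one agent $k^*=1$, so the whole cost comes from coordination.

## 4 Examples

We apply Theorem 1 to networks built from the two didactic games of the MAOSQL paper, and to matching games.

### 4.1 Tensor Game

Three agents receive $0.6$, $0$, $1$ or $0.5$ when zero, one, two or three of them take a target action. A core consists of the target and one other action. If one argument is fixed to the target, the other two are optimal exactly when they differ. This is condition (MC) of Appendix A, from which we derive the third case. Networks of tensor games therefore need $\Omega(N)$ outcomes at a fixed error.

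### 4.2 Matrix Game

Take the template

$$\frac13\begin{pmatrix}2&2&0\\2&2&0\\0&0&3\end{pmatrix}$$

together with the individual preferences $\mathbf 1[x=i]$ for $i=1,2,3$. All three actions belong to the core. The templates are supermodular, so rounding all marginals at a common random quantile shows that they are LP-tight. They are not additive. Global convergence fails at small error in large teams, but boundedly many outcomes suffice.

### 4.3 Matching Game

Take $\mathbf 1[x=x']$ together with individual preferences. With two actions this is again the second case. With three actions, place three agents on a triangle and use strong preferences to exclude action $n$ for agent $n$. At most one edge can then match, while the relaxation earns $1/2$ on each edge. A third action thus changes the required number of outcomes from bounded to $\Omega(N)$.

## 5 Related Work

Optimistic projections go back to distributed Q-learning (Lauer & Riedmiller (2000)). Besides MAOSQL, recent versions include risk-seeking policy gradients (R. Zhang et al. (2025), arXiv:2509.24047) and a common projection framework for co-MARL (Li (2026), arXiv:2612.35016). These works study particular families of updates, whereas our bounds hold for every persistent rule. Coordination graphs originate with Guestrin et al. (2001). Bubeck & Budzinski (2020) found a topological obstruction to coordination in a two-player bandit problem. They and Bubeck et al. (2021) overcame it with random decision boundaries.

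Topological lower bounds have a long history in social choice (Chichilnisky (1980)), numerical computation (Smale (1987)) and distributed computing (Herlihy & Shavit (1999)). Milionis et al. (2023) and Soleymani et al. (2026, arXiv:2611.11693) derive barriers to learning equilibria from the topology of equilibrium sets. Closest to our counting question is list replicability (Chase et al. (2023); Dixon et al. (2023)), which B. Zhang et al. (2025) studied in reinforcement learning. There, outputs must coincide exactly, and even one agent needs a long list. Our outcomes may move continuously with the game, which isolates the cost of coordination. The upper bound in Theorem 3 uses their idea of choosing the first action within a tolerance.

Theorem 1 uses the dichotomy of Thapper & Živný (2016), which builds on Kolmogorov et al. (2015). Our treatment of cores and fixed arguments follows that literature (Huber et al. (2014)). Rounding through a net of marginals follows Raghavendra & Steurer (2009) and Kun et al. (2012). Gopalan et al. (2009), Schnider & Weber (2024) and Meyer & Opršal (2025) relate complexity to the topology of solution sets. To our knowledge, the number of outcomes needed as the instance varies has not been classified before.

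Lemma 2 below is a covering form of the polytopal Sperner lemma (De Loera et al. (2002)). Our phase construction adapts the intervals of Hobby & Rice (1965), and the resulting pairwise game is a Hopfield model with two patterns. Dym et al. (2024) study a related obstruction to removing rotational symmetry continuously.

## 6 Conclusions and Future Work

For persistent rules on single-state coordination graphs, global convergence is compatible with arbitrarily small loss only for rewards that are additive on the core. LP-tightness characterizes when boundedly many outcomes suffice. The bounds within the second and third cases do not match, and we leave their exact orders open. It is also open how the trichotomy extends to Markov games with factored transitions.

## A Results Used from the Literature

Besides standard tools such as Brouwer's theorem, the minimax theorem and Sauer's lemma, we use four results.

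**Strict complementarity** (Goldman & Tucker (1956)). In a finite zero-sum game, the column player has an optimal strategy against which a row attains the value if and only if some optimal row strategy uses it.

**The finite-valued dichotomy** (Thapper & Živný (2016), *The complexity of finite-valued CSPs*, J. ACM). We state it for maximization. A distribution $\omega$ on maps $y:D\to D$ is a *unary fractional polymorphism* if $\mathbb E_{y\sim\omega}f(y(x))\ge f(x)$ for all $f\in\Gamma$ and $x\in D^q$. Here $y$ acts coordinatewise. A *pinned template* is a template with some, possibly none, of its arguments fixed to constants. A function is *expressible* if it is obtained from a nonnegative combination of pinned templates by maximizing over auxiliary variables.

Suppose every unary fractional polymorphism of $\Gamma$ is supported on permutations. Then either the basic LP relaxation over $D$ is exact on every instance, or optimization is NP-hard and the following holds.

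> **(MC)** There are distinct $x^+,x^-\in D$ and an expressible function $h:D^2\to\mathbb R$ whose maximizers are exactly $(x^+,x^-)$ and $(x^-,x^+)$.

Exactness for rational weights extends to real weights by continuity.

**A Borsuk–Ulam theorem** (Dold (1983)). If a nontrivial finite group acts freely on two spheres, there is no equivariant continuous map from the sphere of larger dimension to the other.

Let $\Sigma_k$ be the unit sphere of $\mathbb C^{k+1}$. It follows that a continuous map $F:\Sigma_k\to\mathbb C^k$ has a zero if $F_l(\tau z)=\tau^lF_l(z)$ for all $|\tau|=1$ and $l=1,\dots,k$. Otherwise, apply the theorem to $F/\|F\|$ and the $p$-th roots of unity, for a prime $p>k$.

**Expanders** (Friedman (2008)). There is a constant $d$ such that, for every large $n$, some $d$-regular graph on $n$ vertices has all nontrivial normalized adjacency eigenvalues in $[-1/32,1/32]$.

## B Omitted Proofs

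### B.1 Proof of Lemma 1

Write $F_G$ for the update in game $G$, and $\theta_G$ for its fixed point when this is unique.

1. If the modulus is $c$, then $d(\theta_G,\theta_{G'})\le d(\theta_G,F_{G'}(\theta_G))/(1-c)$. This tends to zero as $G'\to G$.
2. The common limit is the unique fixed point. The map $G\mapsto\theta_G$ has a closed graph and takes values in a compact space, so it is continuous.
3. The implicit function theorem gives a nearby fixed point in each nearby game, and its spectral radius remains below one.
4. Each local maximizer is strict, since nearby points of equal value would also be local maximizers. It is therefore the unique maximizer on a small closed ball. In nearby games, the maximizers on that ball are near its center, so they are local maximizers.
5. Each iterate is a composition of continuous maps. $\square$

### B.2 Three Lemmas

**Lemma 2.** *Let $X=\Delta([M])^S$ be covered by open sets $U_\ell$, $\ell\in[M]^S$. Suppose $x\in U_\ell$ implies $x_{s,\ell_s}>0$ for every $s$. Then some point belongs to at least $S(M-1)+1$ of the sets.*

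*Proof.* Take a partition of unity $\psi_\ell$ subordinate to the cover. Let $F(x)=\sum_\ell\psi_\ell(x)e_\ell$, where $e_\ell$ is the vertex of $X$ indexed by $\ell$. Then $x_{s,i}=0$ implies $F(x)_{s,i}=0$.

We show that $F$ is onto. Given $y\in X$, let $\lambda_s(x)=\|(y_s-F(x)_s)_+\|_1$ and apply Brouwer's theorem to

$$x_s\mapsto\frac{x_s+(y_s-F(x)_s)_+}{1+\lambda_s(x)}.$$

At a fixed point, $(y_s-F(x)_s)_+=\lambda_sx_s$. If $\lambda_s>0$, then $y_s>F(x)_s$ on the support of $x_s$, and $F(x)_s=0$ elsewhere. This is impossible because both vectors sum to one. Hence every $\lambda_s$ is zero and $F(x)=y$.

If every point belonged to at most $S(M-1)$ sets, the image of $F$ would lie in finitely many affine subspaces of dimension less than $\dim X$. This contradicts surjectivity. $\square$

Call a set of joint actions *separated* if any two distinct members differ in at least two coordinates.

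**Lemma 3.** *Let $K$ be separated and let $\pi$ be a product distribution with $\pi(K)>1/2$. Then each agent has an action of probability at least $\pi(K)$. These actions form a member of $K$, which we call the mode of $\pi$.*

*Proof.* Given the other agents' actions, at most one action of agent $n$ completes a member of $K$. Hence $\pi(K)\le\max_x\pi^n(x)$, which is the first claim.

It remains to show that if each agent has an action of probability above $1/2$, and these form $a^*\notin K$, then $\pi(K)\le1/2$. We use induction on the number of agents. For one agent, $|K|\le1$ and the claim is clear.

In general, slice $K$ by the last agent's action. The slices are separated and pairwise disjoint. Let $p>1/2$ be the probability of the last coordinate of $a^*$, and let $u$ be the probability of the corresponding slice. By induction $u\le1/2$. Therefore $\pi(K)\le pu+(1-p)(1-u)\le1/2$. $\square$

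**Lemma 4.** *Let $z\mapsto G(z)$ be a continuous map from $\Sigma_k$ to games, and let $\mu:\Sigma_k\times\Pi\to\mathbb C$ be continuous. Suppose that*

$$G(\tau z)=G(z),\qquad\mu(\tau z,\pi)=\tau\mu(z,\pi)\qquad\text{for all }|\tau|=1.$$

*If $\Phi$ is persistent and has size at most $k$, then there is a $z$ such that $\mu(z,\pi)=0$ for every $\pi\in\Phi(G(z))$.*

*Proof.* Suppose not. For $c>0$, the set of $z$ having an outcome with $|\mu(z,\pi)|>c$ is open by persistence. These sets cover $\Sigma_k$ and grow as $c$ decreases. By compactness, one $c$ works for all $z$.

Fix $\eta>0$. The sets

$$W_\pi=\{z:|\mu(z,\pi)|>c,\ \operatorname{dist}(\pi,\Phi(G(z)))<\eta\},\qquad\pi\in\Pi,$$

are open and invariant under $z\mapsto\tau z$, and they cover $\Sigma_k$. Take a finite subcover $W_{\pi_i}$ and a subordinate partition of unity $\psi_i$. By averaging over $\tau$, we may take the $\psi_i$ invariant. Define

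$$t_i(z)=\frac{\mu(z,\pi_i)}{|\mu(z,\pi_i)|}\ \text{ on }W_{\pi_i},\qquad F_l(z)=\sum_i\psi_i(z)\,t_i(z)^l,\quad l=1,\dots,k.$$

By Appendix A, $F$ vanishes at some $z$. Thus the probability measure $\sigma_\eta=\sum_i\psi_i(z)\delta_{t_i(z)}$ on the unit circle has vanishing moments of orders $1,\dots,k$.

Each $\pi_i$ with $\psi_i(z)>0$ is within $\eta$ of one of at most $k$ outcomes. Since $\mu$ is uniformly continuous and $|\mu(z,\pi_i)|>c$, the support of $\sigma_\eta$ splits into at most $k$ clusters whose diameters tend to zero with $\eta$. A subsequential limit $\sigma$ therefore has at most $k$ atoms and the same vanishing moments.

Let $H(t)=\prod_{t'}(1-t/t')$, where $t'$ ranges over these atoms. Then $\int H\,d\sigma=0$, because $H$ vanishes on the atoms. But $\deg H\le k$, so the vanishing moments give $\int H\,d\sigma=H(0)=1$. This is a contradiction. $\square$

### B.3 Proof of Proposition 1

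We first construct phases that are also used for Theorem 1. Let $n\ge5$, $k=\lfloor n/5\rfloor$ and $z\in\Sigma_k$. Split $[0,n]$ into consecutive intervals $I_0,\dots,I_k$ of lengths $n|z_0|^2,\dots,n|z_k|^2$. For $i\in[n]$, set

$$p_i(z)=\sum_{l:z_l\ne0}\big|I_l\cap[i-1,i]\big|\,\frac{z_l}{|z_l|}.$$

The $l$-th term has modulus at most $n|z_l|^2$, so $p_i$ is continuous. Also $p_i(\tau z)=\tau p_i(z)$ and $|p_i|\le1$. There are only $k$ cut points, so $|p_i|=1$ for at least $4n/5$ indices. Define

$$J_{ij}(z)=\operatorname{Re}(p_i\bar p_j),\qquad Z_z(\xi)=\frac1n\sum_ip_i\xi_i\quad(\xi\in\{-1,1\}^n).$$

The couplings $J_{ij}$ lie in $[-1,1]$ and are invariant under $z\mapsto\tau z$. Choosing $\xi_i$ as the sign of $\operatorname{Re}(\tau p_i)$ and averaging over $\tau$ gives

$$\max_\xi|Z_z(\xi)|\ge\frac2\pi\cdot\frac45>\frac12.\tag{1}$$

Now take $n=N$. On each pair of agents, put weight $(1+J_{ij})/2$ on agreement and $(1-J_{ij})/2$ on disagreement, and average over pairs. A product policy with means $\bar\xi_i$ earns

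$$\frac12+\frac{N^2|\mathbb E_\pi Z_z|^2-\sum_i|p_i|^2\bar\xi_i^{\,2}}{2N(N-1)}.$$

By (1), the optimum is at least $\frac58-\frac3{8(N-1)}$. Lemma 4, with $\mu(z,\pi)=\mathbb E_\pi Z_z$, gives a game in which every outcome earns at most $1/2$. $\square$

### B.4 Proof of Theorem 1

**Step 1: Reduction to the core.** Consider the zero-sum game with rows $y:D\to D$, columns $(f,x)\in\Gamma\times D^q$, and payoff $f(y(x))-f(x)$. The identity row guarantees zero. A column in which $x$ maximizes $f$ concedes at most zero. So the value is zero, and the optimal row strategies are the unary fractional polymorphisms.

Let $\mathcal H$ be the union of their supports. Strict complementarity gives a column strategy $\lambda$ such that the $\Gamma$-game

$$T(y)=\sum_{f,x}\lambda_{f,x}\,f(y(x_1),\dots,y(x_q)),$$

whose agents are indexed by $D$, has optimal set exactly $\mathcal H$.

If $y$ is in the support of a unary fractional polymorphism $\omega$, then in every $\Gamma$-game

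$$\omega(y)\operatorname{gap}(y(a))\le\mathbb E_{y'\sim\omega}\operatorname{gap}(y'(a))\le\operatorname{gap}(a).\tag{2}$$

Since $\mathcal C$ is sufficient, some $y\in\mathcal H$ takes values in $\mathcal C$. Applying this $y$ to every agent's action turns a persistent rule into one that uses only $\mathcal C$. The size does not increase, and by (2) losses grow by at most a constant factor. Conversely, a rule on $\mathcal C$ is a rule on $D$ with the same loss. We may therefore assume $D=\mathcal C$, and we redefine $T$ and $\mathcal H$ for this action set. If $m=1$ there is nothing to prove, so let $m\ge2$.

By (2), the image of each $y\in\mathcal H$ is sufficient. Minimality of the core makes $y$ a permutation. Thus the dichotomy of Appendix A applies, and $\mathcal H$ is separated.

These permutations preserve the templates. Indeed, summing $\mathbb E_\omega f(y(x))\ge f(x)$ over $x$ shows that equality holds for every $x$. Hence

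$$\sum_x\mathbb E_\omega\big(f(y(x))-f(x)\big)^2=2\sum_xf(x)^2-2\sum_xf(x)\,\mathbb E_\omega f(y(x))=0.$$

**Step 2: Fixing arguments.** Let $R$ be a convex combination of pinned templates. Add $m$ *anchor* agents with joint action $y:D\to D$, and replace each constant $i$ in $R$ by $y(i)$. Call the result $R(a;y)$. Choose $\Lambda$ so that $\Lambda(\max T-T(y))\ge2$ for all $y\notin\mathcal H$, and define the $\Gamma$-game

$$\tilde R(a,y)=\frac{\Lambda T(y)+R(a;y)}{\Lambda+1}.$$

Its weights depend continuously on those of $R$. For $y\in\mathcal H$, Step 1 gives $R(a;y)=R(y^{-1}(a))$. Therefore

$$(\Lambda+1)\operatorname{gap}_{\tilde R}(a,y)\ \begin{cases}=\operatorname{gap}_R(y^{-1}(a)),&y\in\mathcal H,\\ \ge1,&y\notin\mathcal H.\end{cases}\tag{3}$$

For $i\in D$, let $u_i(x)$ be the value of $T$ at the identity with its $i$-th entry replaced by $x$. This is a nonnegative combination of pinned templates. It is uniquely maximized at $x=i$, since any other replacement is not a permutation.

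**Step 3: Upper bounds.** If $\Gamma$ is additive, then $Q_w(a)=\sum_nQ^n_w(a^n)$ with each $Q^n_w$ linear in $w$. The softmax policies $\pi^n\propto e^{\alpha Q^n_w}$ are continuous in $w$ and lose at most $N\ln m/\alpha$. Taking $\alpha$ large proves the first case.

Suppose $\Gamma$ is LP-tight. Set $\eta=\epsilon/(2q+3)$, and take an $\eta$-net $\mathcal B$ of size $O(\eta^{-m})$. Any distribution $\lambda$ on pairs $(f,b)\in\Gamma\times\mathcal B^q$ defines a $\Gamma$-game whose agents are the points of $\mathcal B$. Giving each such agent itself as its marginal shows that the LP value is at least $\mathbb E_\lambda\hat f(b)$. By tightness, some $\phi:\mathcal B\to D$ satisfies $\mathbb E_\lambda f(\phi(b))\ge\mathbb E_\lambda\hat f(b)$.

By the minimax theorem, there is a random $\phi$ with $\mathbb Ef(\phi(b))\ge\hat f(b)$ for all $(f,b)$. Hoeffding's inequality and a union bound then give $k=O(\eta^{-2}\log(1/\eta))$ maps such that

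$$\frac1k\sum_{j=1}^kf(\phi_j(b))\ge\hat f(b)-\eta\qquad\text{for all }(f,b).\tag{4}$$

The function $\hat f$ is concave. Coupling one coordinate at a time gives $|\hat f(\nu)-\hat f(\nu')|\le\sum_i\operatorname{TV}(\nu_i,\nu_i')$. So the maximizer $\nu$ in Algorithm 1 is unique and continuous in $w$, and each of the $k$ policies is continuous in $w$. Also $\hat Q_w(\nu)\ge\max Q_w-\eta$. For any realization of $b_1,\dots,b_N$, inequality (4) gives

$$\frac1k\sum_jQ_w\big(\phi_j(b_1),\dots,\phi_j(b_N)\big)\ge\hat Q_w(\nu)-2q\eta-\eta>\max Q_w-\epsilon.$$

Taking expectations shows that one of the $k$ policies has loss less than $\epsilon$.

For general $\Gamma$, let $k=|\Gamma|N^q$. Triangulate the $(k-1)$-dimensional simplex of weights with $\ell_1$-mesh less than $\epsilon$, and take the barycentric subdivision. Color each new vertex by the dimension of the face it represents. This uses $k$ colors, and no simplex repeats a color. Assign an optimal joint action to each vertex.

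Define one policy for each color. If $w$ has barycentric coordinate $x>0$ at a vertex of that color, each agent independently plays its part of that vertex's action with probability $\min\{1,kx\}$. In all other cases it plays uniformly. These policies are continuous in $w$. Some coordinate is at least $1/k$, and the corresponding policy has loss less than $\epsilon$.

**Step 4: The lower bound for non-additive templates.** Join two actions by an edge if they are exactly the maximizers of some nonnegative combination of the $u_i$. We claim that this graph is connected.

Fix a partition $D=X\sqcup Y$ into nonempty sets. Among nonnegative combinations whose set of maximizers $B$ meets both parts, choose one, $u$, with $|B|$ smallest. The zero combination shows that such a choice exists.

Let $i\in B\cap X$ and $j\in B\cap Y$. As $t$ goes from $0$ to $1$, the maximizers on $B$ of $(1-t)u_i+tu_j$ change from $\{i\}$ to $\{j\}$. For some $t\in(0,1)$ they meet both parts. This combination must be constant on $B$, since otherwise adding a small multiple of it to $u$ would contradict minimality. So on $B$, the function $u_i$ is a strictly decreasing affine function of $u_j$.

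It follows that all $u_i$ with $i\in B\cap X$ have the same maximizer on $B$, so $|B\cap X|=1$. Likewise $|B\cap Y|=1$. An edge therefore crosses every partition, which proves the claim.

Since $\Gamma$ is not additive, some pinned template $\varphi$ of two arguments has a nonzero mixed difference

$$\delta=\varphi(i_0,j_0)+\varphi(i_1,j_1)-\varphi(i_0,j_1)-\varphi(i_1,j_0).$$

Mixed differences telescope along paths, so we may assume that $\{i_0,i_1\}$ and $\{j_0,j_1\}$ are edges. After relabeling, $\delta>0$. We modify $\varphi$ in three steps.

- Add nonnegative multiples of the $u_i$ in each argument so that, on $\{i_0,i_1\}\times\{j_0,j_1\}$, the function is a constant plus $\delta/2$ times the indicator that the indices match.
- Add $(1-t)u_{i_0}+tu_{i_1}$ in the first argument, for $t\in[0,1]$.
- Add large multiples of the combinations defining the two edges, so that every pair outside this block has gap at least one for all $t$.

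Normalize the weights and call the result $R_t$. Say that label $0$ is *allowed* if $t<1$, and label $1$ if $t>0$. Every pair other than $(i_\ell,j_\ell)$ with $\ell$ allowed has gap bounded below, uniformly in $t$. By (3), there is a $c>0$ such that every joint action of $\tilde R_t$ with gap less than $c$ has the form

$$\big(y(i_\ell),\,y(j_\ell),\,y\big),\qquad y\in\mathcal H,\quad\ell\text{ allowed}.$$

These joint actions, taken over both labels, form a separated set. By Markov's inequality and Lemma 3, a policy with loss less than $c/2$ has a mode of this form, with an allowed label.

Let $n=\lfloor\min\{N/(m+2),\,c/(2\epsilon)\}\rfloor$, and assume $n\ge1$. Average $n$ copies of the game on disjoint sets of agents, with parameters $t_1,\dots,t_n$. A policy with loss less than $\epsilon$ has loss less than $c/2$ in each copy. It therefore has a unique label vector $\ell\in\{0,1\}^n$, which is allowed.

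Let $U_\ell$ be the set of parameters at which $\ell$ is allowed and some outcome has label vector $\ell$. Having a given mode is an open condition, so $U_\ell$ is open. For an $\epsilon$-optimal rule, these sets cover $[0,1]^n=\Delta([2])^n$. Lemma 2 gives a game with at least $n+1$ outcomes. This completes the second case.

**Step 5: The lower bound without LP-tightness.** Now (MC) holds, with a function $h$ and actions $x^\pm$. Set $\chi(x^-)=-1$ and $\chi(x)=1$ for all other $x$. On $\{x^+,x^-\}^2$,

$$h(x,x')=c+c'\big(\chi(x)+\chi(x')\big)-\delta\chi(x)\chi(x')$$

for some constants $c,c'$ and $\delta>0$. Cancel the linear term using $u_{x^+}$ or $u_{x^-}$. The expressible function $\max_{x'}h(x,x')$ is maximized exactly on $\{x^+,x^-\}$. Add a large multiple of it in each argument, and call the result $h_-$. Let $h_+(x,x')=\max_{x''}[h_-(x,x'')+h_-(x'',x')]$. Both functions are expressible, and for some constants $c_\pm$,

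$$h_\pm(x,x')\le c_\pm\pm\delta\chi(x)\chi(x'),\quad\text{with equality on }\{x^+,x^-\}^2.\tag{5}$$

For $h_+$ this uses $|\chi(x)+\chi(x')|=1+\chi(x)\chi(x')$.

Take an expander $([n],E)$ from Appendix A, and take $k$, $J_{ij}$ and $Z_z$ from Section B.3. On each edge $ij$, place

$$\frac{1+J_{ij}(z)}2\,h_++\frac{1-J_{ij}(z)}2\,h_-,$$

with the auxiliary variables of each function played by new agents. Normalize the weights to obtain $R_z$. The anchored game $\tilde R_z$ has $O(n)$ agents. Its weights are continuous in $z$ and invariant under $z\mapsto\tau z$.

Let $\mathcal I_z(\xi)=|E|^{-1}\sum_{ij\in E}J_{ij}\xi_i\xi_j$. The eigenvalue bound, applied to the vector $(p_i\xi_i)_i$, gives

$$\big|\mathcal I_z(\xi)-|Z_z(\xi)|^2\big|\le\frac1{32}.$$

By (1), $|Z_z(\xi)|\le1/4$ therefore implies $\max\mathcal I_z-\mathcal I_z(\xi)\ge1/8$.

Write $\chi(a)$ for the vector of signs of the $n$ vertex agents. The total weight before normalization is $O(|E|)$. So by (5), $\operatorname{gap}_{R_z}(a)$ is at least a positive constant times $\max\mathcal I_z-\mathcal I_z(\chi(a))$. Together with (3), this gives a constant $c_0>0$, independent of $n$ and $z$, such that

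$$\operatorname{gap}_{\tilde R_z}(a,y)<c_0\implies y\in\mathcal H\ \text{ and }\ \big|Z_z(\chi(y^{-1}(a)))\big|>\tfrac14.\tag{6}$$

Define

$$\mu(z,\pi)=\mathbb E_\pi\Big[\mathbf 1[y\in\mathcal H]\,Z_z\big(\chi(y^{-1}(a))\big)\Big].$$

This function satisfies the hypotheses of Lemma 4. We show that it is nonzero for every good policy.

Suppose $\pi$ has loss less than $c_0\eta$, where $\eta<1/2$. The conclusion of (6) then holds with probability at least $1-\eta$. Lemma 3, applied to the anchors, gives a $y_0\in\mathcal H$ with $\Pr(y\ne y_0)\le m\eta$.

Let $Z'=Z_z(\chi(y_0^{-1}(a)))$. It is an average of $n$ independent variables of modulus at most one, so $\mathbb E|Z'-\mathbb EZ'|\le n^{-1/2}$. Also $|Z'|>1/4$ with probability at least $1-(m+1)\eta$, and $|\mu(z,\pi)-\mathbb EZ'|\le2m\eta$. Hence

$$|\mu(z,\pi)|\ge\frac{1-(m+1)\eta}4-n^{-1/2}-2m\eta.$$

This is positive for $\eta=1/(100m)$ and large $n$.

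By Lemma 4, no rule of size at most $k=\lfloor n/5\rfloor$ is $c_0\eta$-optimal. For large $N$ we may take $n=\Omega(N)$ and leave any remaining agents idle. Decreasing $c_1$ covers small $N$. This completes the third case. $\square$

### B.5 Proof of Theorem 3

Let $M=m^{N-1}$.

1. Order the $M$ joint actions $b$ of agents $2,\dots,N$. For $t>0$, let $b_s(t)$ be the first $b$ such that
$$\max_xQ^*(s,x,b)\ge V^*(s)-t.$$
This is a monotone step function of $t$ with at most $M-1$ jumps.

   Let $\eta=(1-\gamma)\epsilon/3$, and choose $k^*$ disjoint open intervals in $(0,\eta)$. Each interval defines a distributed policy. At state $s$, every agent independently draws $t$ uniformly from the interval. Agent $n\ge2$ plays its coordinate of $b_s(t)$. Agent 1 plays a softmax of $Q^*(s,\cdot,b_s(t))$, with inverse temperature $\alpha\ge\ln m/\eta$.

   The function $Q^*$ is continuous in the game. At any given game, $b_s(t)$ is locally constant in the game for all but finitely many $t$. By dominated convergence, these policies are continuous.

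   There are at most $S(M-1)$ jumps in total, so some interval contains none. Its policy satisfies $\mathbb E_\pi Q^*(s,a)\ge V^*(s)-2\eta$ at every state. Its loss is at most $2\eta/(1-\gamma)<\epsilon$.

2. Identify $D$ with $\mathbb Z_m$. The set $K=\{a:\sum_na^n=0\}$ is separated and has $M$ elements. For $x\in\Delta(K)^S$, take $\rho$ uniform and define
$$r(s,a)=\mathbf 1[a\in K]\,\frac{x_{s,a}}{\max_bx_{s,b}},\qquad P(s'|s,a)=\frac{r(s,a)}S.$$
If $p=S^{-1}\sum_s\mathbb E_\pi r(s,a)$, then $V^\pi(\rho)=p/(1-\gamma p)$. In particular $V^*(\rho)=1/(1-\gamma)$, and the claimed bound holds whenever $p\le1-1/(2S)$.

   Suppose every $x$ has an outcome with $p>1-1/(2S)$. At each state, this outcome gives probability above $1/2$ to the support of $x_s$. By Lemma 3, it has a mode in that support.

   For $\ell\in K^S$, let $U_\ell$ be the set of $x$ such that every $x_{s,\ell_s}$ is positive and some outcome has mode $\ell_s$ at every state $s$. These sets form an open cover as in Lemma 2. A policy has at most one vector of modes, so some game has at least $k^*$ outcomes. This is a contradiction. $\square$

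### B.6 Proof of Theorem 2

**Lower bounds on $v(k)$.** If $k\ge m^{N-1}$, Theorem 3 gives $v(k)=1$. Otherwise let $m^j\le k<m^{j+1}$, and let all but the first $j+1$ agents play uniformly. The first $j+1$ agents face an averaged game with optimum at least $m^{j+1-N}$. By Theorem 3 with $S=1$, they can approach this optimum using $m^j$ outcomes. Thus $v(k)\ge m^{j+1-N}\ge km^{-N}$, and $v(1)\ge m^{1-N}$.

**A common step for the upper bounds.** For $K\subseteq D^N$ and $x\in\Delta(K)$, let $Q_x(a)=x_a/\max_bx_b$ on $K$, and zero elsewhere. Fix a threshold $\eta$, and call $a\in K$ *heavy* for $\pi$ if $\pi(a)>\eta$.

Suppose every $Q_x$ has an outcome with a heavy action in the support of $x$. Lemma 2 with $S=1$ then gives one game in which every member of $K$ is heavy for some outcome.

**One outcome.** Let $K=\{(i,\dots,i):i\in D\}$ and $\eta=m^{-N}$. A return above $m^{1-N}$ requires a heavy action in the support of $x$. If a rule of size one always earned that much, all members of $K$ would be heavy for one policy. But the arithmetic–geometric mean inequality gives

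$$\prod_i\pi(i,\dots,i)=\prod_n\prod_i\pi^n(i)\le m^{-Nm},$$

a contradiction. Hence $v(1)=m^{1-N}$.

**Several outcomes.** Let $p=4Lkm^{-N}$. We may assume $p<1$. Include each joint action in $K$ independently with probability $p$.

For a product policy $\pi$ and $t>0$, the level set $B_t=\{a:\pi(a)>t\}$ has the form $\{a:\sum_n\theta_{n,a^n}>0\}$. Such sets have VC dimension at most $Nm$. By Sauer's lemma there are at most $(m^N+1)^{Nm}=e^{L-1}$ of them. For each such set $B$,

$$\Pr\big(|K\cap B|>2p|B|+L\big)\le e^{(e-1)p|B|-2p|B|-L}\le e^{-L}.$$

Also $|K|\ge\lfloor4Lk\rfloor>3Lk$ with probability at least $1/2$, since a binomial median is at least the floor of the mean. As $1/2>1/e$, we can fix $K$ with $|K|>3Lk$ and $|K\cap B|\le2p|B|+L$ for all level sets $B$.

Set $\eta=p/L$. Since $|B_\eta|\le1/\eta$, each policy has at most $3L$ heavy actions. The other members of $K$ have total probability at most

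$$\int_0^\eta|K\cap B_t|\,dt\le2p+\eta L=3p.$$

So a return above $3p$ requires a heavy action in the support of $x$. If every $Q_x$ had an outcome with such a return, the common step would give $|K|\le3Lk$, a contradiction. Therefore $v(k)\le3p=12Lkm^{-N}$. $\square$
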